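# Weight versus Node Perturbation Learning near a Solution in General Networks: Sharp Limits on the Advantage of Node Perturbation

Claude

*Autonomous unpublished manuscript*

Weight perturbation (WP) and node perturbation (NP) train neural networks from one scalar error per trial. Züge, Klos, and Memmesheimer showed that the two converge equally fast when one layer of linear neurons with equally strong latent inputs learns a single repeated task. Here we compare them in arbitrary smooth deep or recurrent networks. We assume Gaussian perturbations and a quadratic error, and we study the expected error under the learning dynamics linearized at a solution. For a single task, WP converges at least as fast as NP at every learning rate, and strictly faster unless two explicit matrices commute. For infinitesimal perturbations and an isotropic initial output error, the expected errors are ordered in the same way at every trial. If each trial presents one of $P$ equally likely subtasks with a common solution, the optimal convergence rate of NP is at most $(\sqrt P+\sqrt{P-1})^2$ times that of WP. This constant is best possible for every $P$. The bounds remain true if NP is replaced by any Gaussian perturbation rule whose mean update is the gradient step. The known ordering of the final errors, in contrast, does not extend to all networks, and we bound the factor by which it can fail.

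## I. INTRODUCTION

An animal that practices a movement often learns only how well an attempt went. A neural network can exploit such feedback by trying a random change and correlating it with the change in error. Weight perturbation (WP) applies the change to the synaptic weights [1,2]. Node perturbation (NP) applies it to the summed inputs of the neurons [3,4].

Networks have far fewer nodes than weights, which is the usual reason for preferring NP. The preference is supported by learning curves for linear networks that see one random input per trial [3], and by comparisons of the variance of the gradient estimates [5,6].

Züge, Klos, and Memmesheimer [7] showed that this reasoning can fail. They considered $M$ linear perceptrons that learn one sequence of duration $T$ from $N_{\rm eff}$ latent inputs of equal strength $\alpha^2$. At learning rate $\eta$, both rules have the convergence factor

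$$a=1-2\eta\alpha^2+\eta^2\alpha^4(MN_{\rm eff}+2),\tag{1}$$

and the final error of WP is smaller by a factor of about $N_{\rm eff}/T$. If the task is split into $P$ subtasks, NP is faster by a factor of about $P$. Reference [7] also treats unequal input strengths in part. For nonlinear, deep, and recurrent networks its evidence is numerical.

Other analyses mostly treat the rules separately. The scaling of NP in deep linear networks is studied in Ref. [8]. Reference [9] compares complexity bounds for exploration in parameter space and in action space. The rate of WP is known to be governed by the trace of the Hessian [10,11], and its exact mean-square stability threshold near a minimum is given in Ref. [12]. To our knowledge, no earlier result orders the convergence factors of the two rules in a general network, or bounds their ratio independently of the architecture.

We prove both kinds of statement for learning near a solution. We first define the models and their linearization. We then compare convergence factors, learning curves, and final errors for a single task. Last, we determine the largest advantage that subtasks can give NP. Section IV collects the tools, and the appendixes contain the proofs.

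## II. RESULTS

### A. Networks and learning rules

A trial consists of $T$ time steps. At step $t$, neuron $i$ receives through its plastic synapses the summed input

$$y_{it}=\sum_j w_{ij}r_{jt}+\zeta_{it},\tag{2}$$

where $\zeta$ is a node perturbation. Each rate $r_{jt}$ is a fixed function of the external input and of summed inputs computed earlier. The outputs $z$ are fixed functions of all summed inputs. We assume that these functions are continuously differentiable, with polynomially bounded derivatives. Depth and recurrence are unrestricted.

Given targets $z^*$, we define the residual $x(w,\zeta)=(z-z^*)/\sqrt T$ and the error $E=|x|^2/2$. Let $R$ be the matrix with $(R\,\delta w)_{it}=\sum_j\delta w_{ij}r_{jt}$, formed from the unperturbed rates. The rules of Ref. [7] are

$$\Delta w^{\rm WP}=-\frac\eta\sigma\,[E(w+\sigma\xi,0)-E(w,0)]\,\xi,\qquad
\Delta w^{\rm NP}=-\frac\eta\sigma\,[E(w,\sigma\xi)-E(w,0)]\,R^\top\xi .\tag{3}$$

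Here $\xi$ is a standard Gaussian vector drawn anew in each trial, and $R^\top\xi$ is the eligibility trace. We write $\sigma=0$ for the limit of infinitesimal perturbations and $\langle\cdot\rangle$ for expectations.

### B. Linearization near a solution

Let $w^*$ solve the task, and set $W=w-w^*$. We evaluate $R$ and $J=\partial x/\partial\zeta$ at $w^*$. By the chain rule, $F=\partial x/\partial w=JR$. The *linearized model* has constant $R$ and

$$x=FW+J\zeta-d,\qquad F^\top d=0.\tag{4}$$

With $d=0$, it describes any network of Sec. II A in the limit of small initial mismatch and small perturbations. Appendix A proves this. If the presynaptic rates are fixed and the outputs are linear in the $y_{it}$, the model is exact for all weights. In that case we also allow an unrealizable target component $d\ne0$, with $w^*$ a least-squares solution.

A *Gaussian rule* is a pair of matrices $(A,B)$ with $AB^\top=F^\top$. It perturbs the residual by $\sigma v$ and updates the weights along $u$, where $u=A\xi$ and $v=B\xi$:

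$$\Delta W=-\eta\Big(v^\top x+\frac\sigma2|v|^2\Big)u,\qquad x=FW-d.\tag{5}$$

The condition $AB^\top=F^\top$ says that the mean update is the gradient step. WP is the pair $(I,F)$, and NP is $(R^\top,J)$. The class also contains the rule WP0 of Ref. [7] and rules that use WP in some layers and NP in others. Node noise with any covariance $\Gamma\succ0$ is included if the trace is adjusted to it, which gives $(R^\top\Gamma^{-1/2},J\Gamma^{1/2})$.

### C. Error dynamics

Let $H=F^\top F\neq0$ be the Hessian of the error. Weight components in its kernel affect neither the error nor the updates. We therefore project $W$ and $u$ onto the range of $H$, keeping the same symbols. This space has dimension $m$, and we use a basis in which $H=\mathrm{diag}(h_1,\dots,h_m)\succ0$. Define

$$U=\langle uu^\top\rangle,\qquad \Sigma=\langle vv^\top\rangle,\qquad V=F^\top\Sigma F .$$

For WP, $U=I$ and $V=H^2$.

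For $\sigma=0$ and $d=0$, the second moment $X(n)=\langle W(n)W(n)^\top\rangle$ obeys $X(n+1)=\mathcal L(X(n))$, where (Sec. IV A)

$$\mathcal L(X)=\mathcal D(X)+\eta^2\,U\,\mathrm{tr}[VX],\qquad
\mathcal D(X)=(I-\eta H)X(I-\eta H)+\eta^2HXH.\tag{6}$$

The expected error is $\frac12\mathrm{tr}[HX]$. Nonzero $\sigma$ or $d$ only adds source terms to this recurrence.

The *convergence factor* $a(\eta)$ is the spectral radius of $\mathcal L$, and we call $1-a$ the *convergence rate*. Under Eq. (6), $\langle E(n)\rangle^{1/n}\to a$ for every $W(0)\ne0$ (Appendix B). Quantities without a superscript refer to an arbitrary Gaussian rule.

### D. Convergence speed for a single task

The map $\mathcal D$ multiplies $X_{\mu\nu}$ by $D_{\mu\nu}=(1-\eta h_\mu)(1-\eta h_\nu)+\eta^2h_\mu h_\nu$. Set $D_{\max}=\max_\mu D_{\mu\mu}$ and

$$\kappa(\lambda)=\eta^2\sum_{\mu,\nu}\frac{U_{\mu\nu}V_{\mu\nu}}{\lambda-D_{\mu\nu}},\qquad
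\gamma=\mathrm{tr}[UV]-\mathrm{tr}[H^2].\tag{7}$$

**Theorem 1.** *In the linearized model with a single task, take any Gaussian rule and any $\eta>0$. Then $a(\eta)$ is the unique solution of $\kappa(\lambda)=1$ with $\lambda>D_{\max}$. Moreover, $\gamma\ge0$ and*

$$a^{\rm WP}(\eta)\le a(\eta),\tag{8}$$

*with equality if and only if $\gamma=0$. For NP,*

$$\gamma=\tfrac12\|KC-CK\|_F^2,\qquad K=J^\top J,\quad C=RR^\top.\tag{9}$$

The proof is in Appendix B. The matrix $K$ is the curvature of the error with respect to the summed inputs, and $C$ holds the temporal autocorrelations of the presynaptic rates. NP keeps up with WP exactly when they commute.

The mechanism is a trade-off. The entry $U_{\mu\mu}$ measures how much update noise enters mode $\mu$. The entry $V_{\mu\mu}$ measures how strongly a mismatch in that mode makes the feedback fluctuate. Following the gradient on average forces $U_{\mu\mu}V_{\mu\mu}\ge h_\mu^2$, and WP attains this bound. Lemma 1 below shows that correlations between modes offer no way around it.

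If all $h_\mu$ equal $\alpha^2$, the theorem gives

$$a=1-2\eta\alpha^2+\eta^2\big[\alpha^4(m+2)+\gamma\big],\tag{10}$$

which extends Eq. (1) by one nonnegative term. Three examples show the range of behavior.

(i) For one layer of linear neurons, $K=I/T$. The two rules therefore have the same convergence factor for every distribution of input strengths.

(ii) For one layer with activation function $g$, the matrix $K$ is diagonal with entries $g'(y_{it})^2/T$. WP is strictly faster as soon as some neuron has different values of $|g'|$ at two time steps with nonorthogonal inputs.

(iii) Let $M$ integrators receive one input pulse, $r_t=\delta_{t1}$, and report $z_i=\sum_ty_{it}$ at the end of the trial. Then $H=I/T$, and NP has $U=I$ and $V=I/T$. The optimal rates are $1/(M+2)$ for WP and $1/(MT+2)$ for NP. The advantage of WP is thus unbounded.

### E. Finite times, schedules, and momentum

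The comparison extends beyond asymptotic rates. For $\sigma=0$ and $d=0$, let $\hat g(k)=u(k)v(k)^\top FW(k)$ be the gradient estimate in trial $k$. Consider

$$W(n)=W(0)-\sum_{k<n}\eta_{nk}\,\hat g(k)\tag{11}$$

with arbitrary predetermined real coefficients. This covers learning rate schedules and momentum. Let $G_{\mu\nu}(n)$ be the expected error $\frac12h_\mu\langle W_\mu(n)^2\rangle$ in mode $\mu$, when the initial error equals one and lies entirely in mode $\nu$.

**Theorem 2.** *In the linearized model with a single task, $\sigma=0$, and $d=0$, run WP and any Gaussian rule with the same coefficients $\eta_{nk}$. For all $n,\mu,\nu$,*

$$G_{\mu\nu}(n)\ge\frac{U_{\mu\mu}}{U_{\nu\nu}}\,G^{\rm WP}_{\mu\nu}(n).\tag{12}$$

*Suppose further that all $\eta_{nk}=\eta$ and that the common initial residual is isotropic in the realizable subspace, $X(0)\propto H^{-1}$. Then*

$$\langle E^{\rm WP}(n)\rangle\le\langle E(n)\rangle\qquad\text{for every }n.\tag{13}$$

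The proof is in Appendix C. For general coefficients, summing Eq. (12) gives Eq. (13) with the factor $\max_\mu U_{\mu\mu}/\min_\mu U_{\mu\mu}$ on the right. This factor depends neither on $n$ nor on the coefficients. From an isotropic start, no schedule or momentum can therefore give NP a better exponential rate than it gives WP.

### F. Final error and unrealizable targets

We return to a constant learning rate and allow $\sigma>0$ and $d\ne0$. Set $c_\mu=1/(1-\eta h_\mu)$ and

$$\phi=\frac{\|\Sigma\|}{\mathrm{tr}\,\Sigma},\qquad
\beta=\frac{\mathrm{tr}[H^{-1}V]}{\mathrm{tr}\,\Sigma},\qquad
\chi=\frac{\sum_\mu h_\mu\,\sum_\mu c_\mu}{\big(\sum_\mu\sqrt{c_\mu h_\mu}\big)^2}.$$

Here $\phi$ is the largest fraction of the output perturbation variance in any one direction. The fraction in the realizable subspace is $\beta\le1$.

**Theorem 3.** *In the linearized model with a single task, let a Gaussian rule have $a(\eta)<1$. Then $\langle E(n)\rangle\to|d|^2/2+E_f$, where*

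$$E_f=\frac{\eta\sum_\mu c_\mu U_{\mu\mu}}{4\,[1-\kappa(1)]}\left[\frac\theta4\,\sigma^2(\mathrm{tr}\,\Sigma)^2+d^\top\Sigma d\right],\qquad 1\le\theta\le(1+2\phi)(1+4\phi).\tag{14}$$

*If WP uses the same $\eta$ and the same output perturbation variance $\sigma^2\,\mathrm{tr}\,\Sigma>0$, then*

$$E_f^{\rm WP}/E_f\le\theta^{\rm WP}\beta\chi .\tag{15}$$

*For every spectrum $(h_\mu)$, every $\eta$ at which WP converges, and every $T$, there is a linear network in which NP has $\beta=1/T$ and the ratio equals $\theta^{\rm WP}\beta\chi/\theta^{\rm NP}$.*

*For $M$ linear perceptrons with any input correlation matrix of rank $N_{\rm eff}$, the same comparison gives*

$$\frac{E_f^{\rm WP}}{E_f^{\rm NP}}\le\Big(1+\frac2M\Big)\Big(1+\frac4M\Big)\frac{N_{\rm eff}}T .\tag{16}$$

The proof is in Appendix D. For equal $h_\mu$ we have $\chi=1$. WP then keeps its advantage in every architecture, up to a factor $\theta^{\rm WP}=1+O(1/m)$. For uneven spectra, $\chi$ can be arbitrarily large, for example when one $h_\mu$ dominates many small ones. NP can then have the smaller final error.

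### G. Multiple subtasks

Now let each trial present a subtask $b$, drawn independently from a finite set with probability $p_b>0$. An overline denotes the average over $b$, and $E$ is the average error. We assume that $w^*$ solves all subtasks.

A Gaussian rule now consists of pairs with $A_bB_b^\top=F_b^\top$. We work on the range of $H=\overline{H_b}$, where $H_b=F_b^\top F_b$. The convergence factor is the spectral radius of

$$\mathcal L(X)=X-\eta(HX+XH)+\eta^2\Big(2\,\overline{H_bXH_b}+\overline{U_b\,\mathrm{tr}[V_bX]}\Big).\tag{17}$$

We measure the diversity of the subtasks by a number $P\ge1$ with

$$\overline{H_bH^{-1}H_b}\preceq PH.\tag{18}$$

The least such number corresponds to the statistical condition number of Ref. [13]. For equally likely subtasks, $P$ can be taken to be their number. Indeed, the matrices $Z_b=H^{-1/2}H_bH^{-1/2}$ then satisfy $Z_b\preceq PI$, so $\overline{Z_b^2}\preceq P\,\overline{Z_b}=PI$.

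**Theorem 4.** *In the linearized model, let the subtasks have a common solution and satisfy Eq. (18). Set*

$$\Lambda_P=\big(\sqrt P+\sqrt{P-1}\big)^2,\qquad s=1-\sqrt{1-1/P}.$$

*For every Gaussian rule and every $\eta>0$ with $a(\eta)<1$,*

$$1-a(\eta)\le\Lambda_P\,\big[1-a^{\rm WP}(s\eta)\big].\tag{19}$$

*For every integer $P\ge1$, the constant is best possible:*

$$\sup\ \frac{\sup_\eta\,[1-a^{\rm NP}(\eta)]}{\sup_\eta\,[1-a^{\rm WP}(\eta)]}=\Lambda_P .\tag{20}$$

*The outer supremum runs over all networks and all sets of $P$ equally likely subtasks with a common solution. It is approached by single layers of linear neurons.*

The proof is in Appendix E. We have $\Lambda_1=1$ and $\Lambda_P=4P-2+O(1/P)$. The numbers of weights, nodes, layers, and time steps do not enter.

The theorem also quantifies the effect of batches. Suppose that each trial averages the error over $N_{\rm batch}$ independently drawn subtasks. This divides $\overline{(H_b-H)H^{-1}(H_b-H)}$ by $N_{\rm batch}$, so Eq. (19) holds with $P$ replaced by $1+(P-1)/N_{\rm batch}$.

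### H. Comparison with Ref. [7]

| Quantity | Ref. [7]: one linear layer, equal input strengths | Here: any network, linearized at a solution |
|---|---|---|
| Convergence factors, single task | $a^{\rm WP}=a^{\rm NP}$ | $a^{\rm WP}\le a^{\rm NP}$, equal exactly if $KC=CK$ |
| Final error of WP over that of NP, $d=0$ | About $N_{\rm eff}/T$ | At most $\theta^{\rm WP}\beta\chi$ |
| Optimal rate of NP over that of WP, $P$ subtasks | About $P$ | At most $\Lambda_P$, which is sharp |

The factor $P$ found in Ref. [7] thus has the right order for all networks, but it can be exceeded almost fourfold. The extremal inputs in Appendix E are simple: each pattern is a small individual deviation on top of a large shared baseline.

## III. DISCUSSION

Near a solution, the knowledge of network structure built into NP does not by itself speed up convergence. NP can gain only if the task varies between trials, and Theorem 4 says by how much. Downstream nonlinearity and memory can meanwhile slow NP relative to WP, because they can make $K$ and $C$ fail to commute. These effects point in the same direction as the MNIST simulations of Ref. [7], where large batches and a hidden layer both favored WP. Those simulations lie outside our assumptions.

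Our proofs use several known ideas. The recurrence for WP is that of the least-mean-squares filter with Gaussian data [14]. Its rank-one structure is exploited in Ref. [12], whose stability threshold is the equation $\kappa^{\rm WP}(1)=1$. Volterra equations like that in Appendix C are established tools for stochastic gradient descent [15]. Lemma 1 is a version of Fiedler's inequality $Y\circ Y^{-1}\succeq I$ for the entrywise product of a positive definite matrix with its inverse [16]. The step in Eq. (E1) is the geometric symmetrization of a nonnegative matrix [17]. The new contributions are the comparisons between rules, their equality conditions, and the sharp constant $\Lambda_P$.

The results have clear limits. For nonlinear networks they are local and compare the rules at the same solution; from a distant start, the rules may reach different solutions. They concern expected errors, Gaussian perturbations, and one noise-free error difference per trial. They do not cover separate feedback for each sample. Nor do they cover rules whose mean update is a preconditioned gradient, such as hybrid perturbation in general [6,7].

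## IV. MATERIALS AND METHODS

### A. Gaussian moments

For a polynomial $\varphi$, integrating by parts twice gives $\langle uu^\top\varphi(v)\rangle=U\langle\varphi\rangle+F^\top\langle\nabla^2\varphi\rangle F$. In particular,

$$\langle uu^\top(v^\top x)^2\rangle=U\,x^\top\Sigma x+2F^\top xx^\top F,\tag{21}$$

$$\Omega\equiv\langle uu^\top|v|^4\rangle=\big[(\mathrm{tr}\,\Sigma)^2+2\,\mathrm{tr}[\Sigma^2]\big]U+4(\mathrm{tr}\,\Sigma)H+8V.\tag{22}$$

Odd moments vanish, and $F^\top x=HW$. Equation (5) therefore yields

$$X(n+1)=\mathcal L(X(n))+\eta^2\big[d^\top\Sigma d-2d^\top\Sigma F\langle W(n)\rangle\big]U+\tfrac14\eta^2\sigma^2\Omega .\tag{23}$$

This contains Eq. (6). Averaging over subtasks gives Eq. (17).

### B. Positive maps

Both versions of $\mathcal L$ are averages of maps $X\mapsto YXY^\top$. They therefore preserve the semidefinite order, as do their adjoints. If $X\succ0$, every symmetric matrix lies between $-cX$ and $cX$ for some $c>0$. Together with Gelfand's formula, this gives three standard facts.

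**(P1)** If $X\succ0$ and $\mathcal L(X)\preceq\lambda X$, then $a\le\lambda$.

**(P2)** If $\lambda>a$, then $X=\sum_{n\ge0}\lambda^{-n}\mathcal L^n(I)$ is positive definite and $\lambda X=\lambda I+\mathcal L(X)$.

**(P3)** If $X\succ0$, then $(\mathrm{tr}[H\mathcal L^n(X)])^{1/n}\to a$.

### C. A trace inequality

Set $\tilde A_b=F_b^\top B_b$. Then

$$U_b=A_bA_b^\top,\qquad V_b=\tilde A_b\tilde A_b^\top,\qquad H_b=A_b\tilde A_b^\top=\tilde A_bA_b^\top .\tag{24}$$

A *diagonal map* is a finite sum $\mathcal Q(X)=\sum_jQ_jXQ_j$ with real diagonal matrices $Q_j$. Such maps preserve the semidefinite order and are closed under sums, compositions, and positive multiples. The map $\mathcal D$ is an example.

**Lemma 1.** *For subtasks $b,c$ and any diagonal map or limit of diagonal maps,*

$$\mathrm{tr}[H_b\mathcal Q(H_c)]\le\sqrt{\mathrm{tr}[V_b\mathcal Q(U_c)]\;\mathrm{tr}[V_c\mathcal Q(U_b)]}.\tag{25}$$

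*For a single task, $\mathrm{tr}[V\mathcal Q(U)]\ge\mathrm{tr}[H\mathcal Q(H)]$, and WP attains equality.*

*Proof.* Let $Y_j=\tilde A_b^\top Q_jA_c$ and $Z_j=A_b^\top Q_j\tilde A_c$. By Eq. (24), the three traces in Eq. (25) are, in order, $\sum_j\mathrm{tr}[Y_jZ_j^\top]$, $\sum_j\|Y_j\|_F^2$, and $\sum_j\|Z_j\|_F^2$. The claim is the Cauchy–Schwarz inequality, and it passes to limits. For WP, $\mathrm{tr}[H^2\mathcal Q(I)]=\mathrm{tr}[H\mathcal Q(H)]$ because all matrices involved are diagonal. ∎

## APPENDIX A: VALIDITY OF THE LINEARIZATION

**Proposition 1.** *Consider a network of Sec. II A with finitely many subtasks, all solved by $w^*$. Run WP or NP from $w^*+\varepsilon W(0)$ with perturbation size $\varepsilon\sigma$, where $\sigma\ge0$. Let $E^{\rm lin}$ be the error of the linearized model started at $W(0)$ with perturbation size $\sigma$.*

*(i) For each $n$, $\varepsilon^{-2}\langle E(n)\rangle\to\langle E^{\rm lin}(n)\rangle$ as $\varepsilon\to0$.*

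*(ii) Suppose that $\sigma=0$, that $a<\lambda<1$, and that the stacked residual $x(w)=(\sqrt{p_b}\,x_b(w,0))_b$ has a Jacobian of constant rank near $w^*$. Then there is a ball around $w^*$ whose exit time $n_{\rm ex}$ is finite with probability $O(\varepsilon)$, and*

$$\sup_n\ \lambda^{-n}\Big|\varepsilon^{-2}\langle E(n)\mathbf 1_{n<n_{\rm ex}}\rangle-\langle E^{\rm lin}(n)\rangle\Big|\to0 .$$

### 1. Finitely many trials

The rescaled weights $(w-w^*)/\varepsilon$ follow Eq. (3) with residuals $x_b(w^*+\varepsilon W,\varepsilon\zeta)/\varepsilon$ and matrices $R_b(w^*+\varepsilon W)$. As $\varepsilon\to0$, these residuals, their first derivatives, and these matrices converge locally uniformly to those of the linearized model. For $\varepsilon\le1$, they are bounded by one polynomial in $|W|+|\zeta|$.

By induction on $n$, the rescaled weights and errors converge for each realization. They are also bounded by polynomials in the norms of the perturbations drawn so far, uniformly in $\varepsilon$. Dominated convergence proves (i).

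### 2. All trials

Let $F$ be the Jacobian of the stacked residual at $w^*$, so that $F^\top F=H$. Define $\psi(w)=H^{-1}F^\top x(w)$. Its derivative at $w^*$ is the projection onto the range of $H$, and $F\psi$ is the projection of $x$ onto the range of $F$.

By the constant rank theorem, $x$ maps a neighborhood of $w^*$ onto a $C^1$ manifold whose tangent space at $0$ is the range of $F$. On a small ball around $w^*$ we therefore have $x=F\psi+o(1)|\psi|$, where $o(1)$ vanishes with the radius. In particular, $E$ is comparable to $|\psi|^2$, and $|\Delta w|\le c|\xi|^2|\psi|$. If $w$ and $w+\Delta w$ both lie in the ball, continuity of the derivatives gives

$$\psi(w+\Delta w)=(I-\eta uv^\top F_b)\,\psi(w)+o(1)\,|\xi|^2|\psi(w)|.\tag{A1}$$

Choose $a<\lambda_1<\lambda_2<\lambda$. Applying (P2) to the adjoint of $\mathcal L$ gives $Y\succ0$ with $\mathcal L^*(Y)\preceq\lambda_1Y$. For a small enough ball, Eq. (A1) shows that $\langle\psi^\top Y\psi\,\mathbf 1_{n<n_{\rm ex}}\rangle$ is multiplied by at most $\lambda_2$ per trial. Hence

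$$\langle E(n)\mathbf 1_{n<n_{\rm ex}}\rangle\le c'\varepsilon^2\lambda_2^n.\tag{A2}$$

The expected path length $\langle\sum_{n<n_{\rm ex}}|\Delta w(n)|\rangle$ is thus $O(\varepsilon)$, and Markov's inequality bounds the exit probability.

For fixed $n$, the indicator tends to one for each realization, so the proof of (i) still applies. Large $n$ are controlled uniformly by Eq. (A2) and $\langle E^{\rm lin}(n)\rangle=O(\lambda_2^n)$. This proves (ii). ∎

## APPENDIX B: CONVERGENCE FACTORS FOR A SINGLE TASK

### 1. Characteristic equation

Since $H=A\tilde A^\top$ is invertible, $U$ and $V$ are positive definite. For $W(0)\neq0$, Eq. (6) then gives $X(1)\succ0$, so $\langle E(n)\rangle^{1/n}\to a$ by (P3).

The Cauchy–Schwarz inequality gives $|D_{\mu\nu}|\le D_{\max}$. For $|\lambda|>D_{\max}$ we can therefore expand

$$\kappa(\lambda)=\eta^2\,\mathrm{tr}[V(\lambda-\mathcal D)^{-1}(U)]=\eta^2\sum_{n\ge0}\lambda^{-n-1}\,\mathrm{tr}[V\mathcal D^n(U)].$$

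By Lemma 1, each coefficient is at least the corresponding positive coefficient for WP. For $n=0$, the difference of the traces is $\gamma$. Thus $\gamma\ge0$, and for real $\lambda>D_{\max}$,

$$\kappa(\lambda)\ge\kappa^{\rm WP}(\lambda)+\frac{\eta^2\gamma}\lambda,\qquad
\kappa^{\rm WP}(\lambda)=\sum_\mu\frac{\eta^2h_\mu^2}{\lambda-D_{\mu\mu}}.\tag{B1}$$

On this interval, $\kappa$ decreases strictly from $\infty$ to $0$. So $\kappa(\lambda_0)=1$ for exactly one $\lambda_0$. The matrix $(\lambda_0-\mathcal D)^{-1}(U)$ is an eigenvector of $\mathcal L$ with eigenvalue $\lambda_0$.

Now suppose that $\mathcal L(X)=\lambda X$ for a complex $\lambda$ with $|\lambda|>\lambda_0$. Then $X=\eta^2\,\mathrm{tr}[VX]\,(\lambda-\mathcal D)^{-1}(U)$, and hence $[1-\kappa(\lambda)]\,\mathrm{tr}[VX]=0$. Since $|\kappa(\lambda)|\le\kappa(|\lambda|)<1$, we get $X=0$. Therefore $a=\lambda_0$.

Equation (B1) now gives $a\ge a^{\rm WP}$, with strict inequality if $\gamma>0$.

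### 2. The case of equality

Equation (24) implies

$$\gamma=\tfrac12\|\tilde A^\top A-A^\top\tilde A\|_F^2.$$

If $\gamma=0$, multiplying $\tilde A^\top A=A^\top\tilde A$ from the left by $A$ gives $HA=U\tilde A$. Multiplying this from the right by $A^\top$ and by $\tilde A^\top$ gives $HU=UH$ and $UV=H^2$.

It follows that $\mathcal D^n(U)=(I-2\eta H+2\eta^2H^2)^nU$, so $\mathrm{tr}[V\mathcal D^n(U)]=\sum_\mu h_\mu^2D_{\mu\mu}^n$. Hence $\kappa=\kappa^{\rm WP}$ and $a=a^{\rm WP}$.

For NP, $\tilde A^\top A=J^\top FR^\top=KC$. The projection onto the range of $H$ drops out here, because $F$ vanishes on the kernel of $H$. This proves Eq. (9) and completes the proof of Theorem 1. ∎

## APPENDIX C: COMPARISON OF LEARNING CURVES

### 1. Arbitrary coefficients

Write $\hat g(k)=HW(k)+\tilde g(k)$. The noise $\tilde g(k)$ has mean zero given the past. By Eq. (21),

$$\langle\tilde g(k)\tilde g(k)^\top\rangle=HX(k)H+f(k)U,\qquad f(k)=\mathrm{tr}[VX(k)].$$

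Solving Eq. (11) by induction gives $W(n)=\pi_nW(0)+\sum_{k<n}\pi_{nk}\tilde g(k)$. The matrices $\pi_n$ and $\pi_{nk}$ are polynomials in $H$ and do not depend on the rule. Cross moments of the summands vanish, so

$$X(n)=\pi_nX(0)\pi_n+\sum_{k<n}\pi_{nk}\big[HX(k)H+f(k)U\big]\pi_{nk}.$$

A second induction eliminates the terms $HX(k)H$:

$$X(n)=\mathcal Q_n(X(0))+\sum_{k<n}f(k)\,\mathcal Q_{nk}(U).\tag{C1}$$

The $\mathcal Q_n$ and $\mathcal Q_{nk}$ are diagonal maps that do not depend on the rule.

Let the initial error lie in mode $\nu$, with basis vector $e_\nu$. Then $\mathcal Q_n(X(0))=\ell_n\,e_\nu e_\nu^\top$ with $\ell_n\ge0$, and

$$f(n)=\ell_nV_{\nu\nu}+\sum_{k<n}\mathrm{tr}[V\mathcal Q_{nk}(U)]\,f(k).\tag{C2}$$

Equation (24) and the Cauchy–Schwarz inequality give $V_{\nu\nu}\ge h_\nu^2/U_{\nu\nu}$. By Lemma 1, the kernel in Eq. (C2) is at least the nonnegative kernel of WP. Induction on $n$ yields $f(n)\ge f^{\rm WP}(n)/U_{\nu\nu}$.

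Every diagonal map satisfies $\mathcal Q(U)_{\mu\mu}=U_{\mu\mu}\mathcal Q(I)_{\mu\mu}$. Equation (C1) therefore gives

$$X_{\mu\mu}(n)\ge\delta_{\mu\nu}\ell_n+\frac{U_{\mu\mu}}{U_{\nu\nu}}\sum_{k<n}f^{\rm WP}(k)\,\mathcal Q_{nk}(I)_{\mu\mu}=\frac{U_{\mu\mu}}{U_{\nu\nu}}X^{\rm WP}_{\mu\mu}(n),$$

which is Eq. (12).

### 2. Constant learning rate

By Eq. (6), $G^{\rm WP}(n)$ is the $n$th power of the matrix with entries $\delta_{\mu\nu}D_{\mu\mu}+\eta^2h_\mu h_\nu$. It is thus symmetric, with nonnegative entries. Consequently,

$$\sum_{\mu,\nu}G_{\mu\nu}(n)\ge\sum_{\mu,\nu}\frac12\Big(\frac{U_{\mu\mu}}{U_{\nu\nu}}+\frac{U_{\nu\nu}}{U_{\mu\mu}}\Big)G^{\rm WP}_{\mu\nu}(n)\ge\sum_{\mu,\nu}G^{\rm WP}_{\mu\nu}(n).$$

For $X(0)\propto H^{-1}$, linearity in $X(0)$ gives $\langle E(n)\rangle=m^{-1}\langle E(0)\rangle\sum_{\mu,\nu}G_{\mu\nu}(n)$. This proves Eq. (13) and Theorem 2. ∎

## APPENDIX D: FINAL ERRORS

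### 1. Stationary error

Since $D_{\max}<a<1$, we have $\eta h_\mu<1$ and $\kappa(1)<1$. In particular, $\langle W(n)\rangle=(I-\eta H)^n\langle W(0)\rangle\to0$. By Eq. (23),

$$X(n)\to\eta^2(1-\mathcal L)^{-1}\Big(d^\top\Sigma d\;U+\tfrac14\sigma^2\Omega\Big).$$

We have $H=AB^\top BA^\top\preceq\|\Sigma\|U$, $V\preceq\|\Sigma\|H$, and $\mathrm{tr}[\Sigma^2]\le\|\Sigma\|\,\mathrm{tr}\,\Sigma$. Equation (22) thus implies

$$(\mathrm{tr}\,\Sigma)^2U\preceq\Omega\preceq(1+6\phi+8\phi^2)(\mathrm{tr}\,\Sigma)^2U.$$

The map $(1-\mathcal L)^{-1}=\sum_n\mathcal L^n$ preserves these inequalities. Direct substitution shows that

$$(1-\mathcal L)^{-1}(U)=\frac{(1-\mathcal D)^{-1}(U)}{1-\kappa(1)}.$$

With $1-D_{\mu\mu}=2\eta h_\mu/c_\mu$ and $\langle E\rangle=\frac12|d|^2+\frac12\mathrm{tr}[HX]$, Eq. (14) follows.

### 2. Comparison and sharpness

WP converges at the same $\eta$ by Theorem 1. It has $\Sigma=FF^\top$, so $\mathrm{tr}\,\Sigma=\mathrm{tr}\,H$ and $\Sigma d=0$. Using $\kappa^{\rm WP}(1)\le\kappa(1)$ in Eq. (14), we obtain

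$$\frac{E_f^{\rm WP}}{E_f}\le\frac{\theta^{\rm WP}}\theta\,\frac{\sum_\mu h_\mu\,\sum_\mu c_\mu}{\mathrm{tr}\,\Sigma\,\sum_\mu c_\mu U_{\mu\mu}},\tag{D1}$$

with equality if $d=0$ and $\gamma=0$. The Cauchy–Schwarz inequality and $U_{\mu\mu}V_{\mu\mu}\ge h_\mu^2$ give

$$\beta\,\mathrm{tr}\,\Sigma\,\sum_\mu c_\mu U_{\mu\mu}=\sum_\mu\frac{V_{\mu\mu}}{h_\mu}\,\sum_\mu c_\mu U_{\mu\mu}\ge\Big(\sum_\mu\sqrt{c_\mu h_\mu}\Big)^2.\tag{D2}$$

Since $\theta\ge1$, this proves Eq. (15).

For sharpness, take $m$ linear neurons with outputs $z_{\mu t}=k_\mu(w_\mu r_\mu+\zeta_{\mu t})$ and realizable targets. Choose the fixed gains and the constant inputs so that $k_\mu^2=\sqrt{c_\mu h_\mu}$ and $k_\mu^2r_\mu^2=h_\mu$. For NP,

$$U=\mathrm{diag}(Tr_\mu^2),\qquad V=\mathrm{diag}(h_\mu k_\mu^2/T),\qquad\mathrm{tr}\,\Sigma=\sum_\mu k_\mu^2 .$$

Thus $\gamma=0$ and $\beta=1/T$, and both (D1) and (D2) are equalities.

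For $M$ linear perceptrons, NP has $\mathrm{tr}\,\Sigma=M$ and $U=TH$, and $m=MN_{\rm eff}$. Since $c_\mu$ increases with $h_\mu$, Chebyshev's sum inequality gives $\sum h_\mu\sum c_\mu\le m\sum c_\mu h_\mu$. Each eigenvalue of $H$ occurs at least $M$ times, so $\phi^{\rm WP}\le1/M$. Inserting these facts into Eq. (D1) proves Eq. (16) and Theorem 3. ∎

## APPENDIX E: MULTIPLE SUBTASKS

Let $a^{\rm full}$ be the convergence factor of WP at learning rate $\eta$ on a single task with Hessian $H=\overline{H_b}$. The quantities $\mathcal D$, $D_{\max}$, and $\kappa^{\rm WP}$ below refer to this task.

### 1. No Gaussian rule beats WP on the full task

We show that $a\ge a^{\rm full}$. Fix $\lambda>a$, take $X\succ0$ from (P2), and put $f_b=\mathrm{tr}[V_bX]$. We use the identity

$$\overline{H_bXH_b}=HXH+\overline{(H_b-H)X(H_b-H)}.$$

Its last term is positive semidefinite, so Eq. (17) gives

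$$(\lambda-\mathcal D)(X)\succeq\lambda I+\eta^2\sum_bp_bf_bU_b .$$

The diagonal entries show that $\lambda>D_{\max}$. Hence $\mathcal Q=(\lambda-\mathcal D)^{-1}=\sum_n\lambda^{-n-1}\mathcal D^n$ is a limit of diagonal maps. Applying $\mathcal Q$ and taking the trace against $V_c$ yields

$$f_c\ge\eta^2\sum_bp_b\,k_{cb}\,f_b,\qquad k_{cb}=\mathrm{tr}[V_c\mathcal Q(U_b)]\ge0.$$

If $f_b=0$, then $V_b=0$ and therefore $H_b=0$. We omit such subtasks from the following sums. Multiply by $p_c/f_c$, sum over $c$, and pair the terms $(b,c)$ and $(c,b)$. The inequality of arithmetic and geometric means, followed by Lemma 1, gives

$$1\ge\eta^2\sum_{b,c}p_bp_c\,k_{cb}\frac{f_b}{f_c}\ge\eta^2\sum_{b,c}p_bp_c\sqrt{k_{cb}k_{bc}}\ge\eta^2\,\mathrm{tr}[H\mathcal Q(H)]=\kappa^{\rm WP}(\lambda).\tag{E1}$$

Thus $\lambda\ge a^{\rm full}$. Letting $\lambda$ decrease to $a$ proves the claim.

### 2. Subtasks slow WP by at most $\Lambda_P$

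Put $\varrho=1-a^{\rm full}\ge1-a>0$. To prove Eq. (19), it suffices to show that $1-a^{\rm WP}(s\eta)\ge\varrho/\Lambda_P$. If $P=1$, Eq. (18) forces $H_b=H$ for all $b$, and the claim is immediate. Assume $P>1$.

For WP, the map $\mathcal L$ depends only on the products $\eta H_b$. We may therefore rescale the $H_b$ so that $\eta=1$. Define $\delta_\mu=2-2h_\mu-\varrho/h_\mu$, so that $a^{\rm full}-D_{\mu\mu}=h_\mu\delta_\mu$. Theorem 1 gives

$$0<\delta_\mu<2,\qquad\sum_\mu\frac{h_\mu}{\delta_\mu}=1,\qquad\text{and hence}\quad\mathrm{tr}\,H<2.\tag{E2}$$

Let $\omega=\sqrt{1-1/P}$ and $\tau=1/(1+\omega)$. Then

$$s=1-\omega,\qquad s\tau=1/\Lambda_P,\qquad s(P-1)=\tau-s=\omega(1-\tau).\tag{E3}$$

We apply (P1) to the test matrix

$$X=\mathrm{diag}(q_\mu/h_\mu),\qquad q_\mu=\frac{1+\omega h_\mu}{2-2sh_\mu-\tau\varrho/h_\mu}.$$

By Eq. (E3), the denominator of $q_\mu$ equals $\tau\delta_\mu+2(1-\tau)(1+\omega h_\mu)$. Since $\tau<1$ and $\delta_\mu<2$, it is also at least $\delta_\mu+2\omega h_\mu\ge\delta_\mu(1+\omega h_\mu)$. Therefore

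$$0<q_\mu\le\frac1{2(1-\tau)},\qquad q_\mu\le\frac1{\delta_\mu}.\tag{E4}$$

The first bound says that $0\prec X\preceq H^{-1}/[2(1-\tau)]$. Equation (18) says that $\overline{(H_b-H)H^{-1}(H_b-H)}\preceq(P-1)H$. Combining the two with Eq. (E3), we find

$$s\,\overline{H_bXH_b}\preceq sHXH+\frac{s(P-1)}{2(1-\tau)}H=sHXH+\frac\omega2H\equiv Y.$$

Equation (E2) and the second bound in Eq. (E4) give $\mathrm{tr}\,Y\le s+\omega=1$.

WP has $U_b=I$ and $\mathrm{tr}[V_bX]=\mathrm{tr}[H_bXH_b]$. At learning rate $s$, Eq. (17) thus implies

$$\mathcal L^{\rm WP}(X)\preceq X-s\,(2HX-2Y-I).$$

The matrix in parentheses is diagonal, with entries

$$(2-2sh_\mu)q_\mu-(1+\omega h_\mu)=\tau\varrho\,q_\mu/h_\mu .$$

Hence $\mathcal L^{\rm WP}(X)\preceq(1-s\tau\varrho)X$. By (P1), $1-a^{\rm WP}(s\eta)\ge\varrho/\Lambda_P$, which proves Eq. (19).

### 3. Sharpness

For $P=1$, Eq. (20) follows from example (i) of Sec. II D. Let $P\ge2$. Take $M$ linear perceptrons with $P$ inputs and $T=1$. For $L>1$, let subtask $b$ present

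$$r_b=\sqrt P\,S^{1/2}e_b,\qquad S=I+\frac{L-1}P\,\mathbf 1\mathbf 1^\top,$$

where $e_b$ is the $b$th standard basis vector and $\mathbf 1$ is the vector of ones. A common teacher supplies the targets.

We have $\overline{r_br_b^\top}=S$. The eigenvalues of $S$ are $L$, once, and $1$, with multiplicity $P-1$. The span of $I$ and $\mathbf 1\mathbf 1^\top$ is a commutative algebra of matrices with constant diagonal. Every $Z$ in it therefore satisfies $r_b^\top Zr_b=\mathrm{tr}[SZ]$.

Here $H_b=I_M\otimes r_br_b^\top$. NP has $U_b=V_b=H_b$, while WP has $U_b=I$ and $V_b=(\mathrm{tr}\,S)H_b$. On matrices $X=I_M\otimes Z$ with $Z$ in the algebra, Eq. (17) acts as

$$Z\mapsto Z-2\eta SZ+\eta^2\,\mathrm{tr}[SZ]\times\begin{cases}(M+2)S&\text{for NP},\\[2pt] 2S+M(\mathrm{tr}\,S)I&\text{for WP}.\end{cases}\tag{E5}$$

*Lower bound for NP.* Let $\tau\in(0,1)$ now be arbitrary. Choose $Z=S(S-\tau I)^{-1}\succ0$ and $\eta=2/\big((M+2)\,\mathrm{tr}[SZ]\big)$. Equation (E5) maps $Z$ to $(1-2\eta\tau)Z$. By (P1),

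$$1-a^{\rm NP}\ge\frac{4\tau}{M+2}\Big[\frac{L^2}{L-\tau}+\frac{P-1}{1-\tau}\Big]^{-1}.$$

Letting first $L\to\infty$ and then $\tau\to1$ gives

$$\liminf_{L\to\infty}\ L\,\sup_\eta\,[1-a^{\rm NP}(\eta)]\ge\frac4{M+2}.\tag{E6}$$

*Upper bound for WP.* Suppose that $a^{\rm WP}(\eta)<\lambda<1$, and write $\lambda=1-2\eta\tau$ with $\tau>0$. The matrix from (P2) has the form $I_M\otimes Z$, with $Z\succ0$ in the algebra. Equation (E5) and $\mathrm{tr}\,S\ge L$ give

$$2(S-\tau I)Z\succeq\eta ML\,\mathrm{tr}[SZ]\,I.$$

This forces $\tau<1$. Multiplying by $S(S-\tau I)^{-1}$ and taking the trace yields

$$2\ge\eta ML\Big[1+\frac{P-1}{1-\tau}\Big].$$

It follows that

$$1-\lambda=2\eta\tau\le\frac4{ML}\Big[\frac P\tau+\frac{P-1}{1-\tau}\Big]^{-1}\le\frac4{ML\,\Lambda_P},$$

where the last step is the Cauchy–Schwarz inequality. Letting $\lambda$ decrease to $a^{\rm WP}(\eta)$ shows that

$$\sup_\eta\,[1-a^{\rm WP}(\eta)]\le\frac4{ML\,\Lambda_P}.\tag{E7}$$

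By Eqs. (E6) and (E7), the lower limit of the ratio of optimal rates as $L\to\infty$ is at least $\Lambda_PM/(M+2)$. Letting $M\to\infty$ and using Eq. (19) proves Eq. (20) and Theorem 4. ∎

## REFERENCES

[1] A. Dembo and T. Kailath, *Model-Free Distributed Learning*, IEEE Trans. Neural Networks **1**, 58 (1990).

[2] G. Cauwenberghs, *A Fast Stochastic Error-Descent Algorithm for Supervised Learning and Optimization*, Adv. Neural Inf. Process. Syst. **5** (1993).

[3] J. Werfel, X. Xie, and H. S. Seung, *Learning Curves for Stochastic Gradient Descent in Linear Feedforward Networks*, Neural Comput. **17**, 2699 (2005).

[4] I. R. Fiete and H. S. Seung, *Gradient Learning in Spiking Neural Networks by Dynamic Perturbation of Conductances*, Phys. Rev. Lett. **97**, 048104 (2006).

[5] M. Ren, S. Kornblith, R. Liao, and G. Hinton, *Scaling Forward Gradient with Local Losses*, International Conference on Learning Representations (2023).

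[6] J. Hübotter, S. Thill, M. van Gerven, and N. Ahmad, *An Educated Guess: Deriving Statistically Aligned Gradient Estimates for Zeroth-Order Optimisation*, arXiv:2611.08712.

[7] P. Züge, C. Klos, and R.-M. Memmesheimer, *Weight versus Node Perturbation Learning in Temporally Extended Tasks: Weight Perturbation Often Performs Similarly or Better*, Phys. Rev. X **13**, 021006 (2023).

[8] N. Hiratani, Y. Mehta, T. P. Lillicrap, and P. E. Latham, *On the Stability and Scalability of Node Perturbation Learning*, Adv. Neural Inf. Process. Syst. **35** (2022).

[9] A. Vemula, W. Sun, and J. A. Bagnell, *Contrasting Exploration in Parameter and Action Space: A Zeroth-Order Optimization Perspective*, arXiv:1901.11503.

[10] P. Yue, L. Yang, C. Fang, and Z. Lin, *Zeroth-Order Optimization with Weak Dimension Dependency*, arXiv:2307.05753.

[11] S. Malladi *et al.*, *Fine-Tuning Language Models with Just Forward Passes*, Adv. Neural Inf. Process. Syst. **36** (2023).

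[12] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh, *Zeroth-Order Optimization at the Edge of Stability*, arXiv:2604.14669.

[13] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, *Accelerating Stochastic Gradient Descent for Least Squares Regression*, Conference on Learning Theory (2018).

[14] A. Feuer and E. Weinstein, *Convergence Analysis of LMS Filters with Uncorrelated Gaussian Data*, IEEE Trans. Acoust. Speech Signal Process. **33**, 222 (1985).

[15] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette, *SGD in the Large: Average-Case Analysis, Asymptotics, and Stepsize Criticality*, Conference on Learning Theory (2021).

[16] M. Fiedler, *Über eine Ungleichung für positiv definite Matrizen*, Math. Nachr. **23**, 197 (1961).

[17] A. J. Schwenk, *Tight Bounds on the Spectral Radius of Asymmetric Nonnegative Matrices*, Linear Algebra Appl. **75**, 257 (1986).
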